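# CMDP: A Certified Detection Procedure for False Discovery Rate Control in Random-Effects Mediation Analysis with Marginally Normal, Arbitrarily Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive tests for high-dimensional mediation gain power by learning the composition of the null from the data. Their guarantees restrict the dependence among the statistics, and the standard safeguards against arbitrary dependence give up the gain. We show that protection and power are compatible. Each z-score is assumed to be a random effect plus a standard normal error. The effects are identically distributed, independent or locally dependent, and independent of the errors. The joint law of the errors, within and across mediators, is unrestricted and need not be Gaussian.

We construct a certified mediation detection procedure (CMDP) that controls the false discovery rate (FDR) for every number of mediators and every such joint law. For every fixed effect distribution with an exponential moment, it attains the asymptotic power of the local FDR oracle whenever the empirical law of the errors converges to that of independent normals. The proof rests on an extension of Hardy's uncertainty principle. For polynomially sparse i.i.d. effects, we find the exact discovery boundary in a two-point model. With a fraction $J^{-\vartheta}$ of true mediators, protection against arbitrary dependence leaves this boundary unchanged if and only if $\vartheta\le 8/9$. We also show that two-sided p-values do not suffice, and that independence between effects and errors cannot be dropped. We do not provide efficient algorithms.

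## 1 Introduction

A genome-wide mediation study examines $J$ exposure–mediator–outcome triplets. A triplet is null if either of its two links is absent. Methods such as JS-mixture [2] and DACT [16] improve on the joint significance test by estimating how often each type of null occurs. AMDP, proposed by Ding and Zhu [4], goes further. It ranks triplets by an estimated local FDR, whose population version is optimal, and it counts p-values in symmetric regions to choose a threshold.

These methods need the realized null statistics to look like an independent sample. The proof for AMDP uses the Glivenko–Cantelli theorem across triplets and symmetry in each link separately. In practice the statistics come from the same individuals and are dependent. Eight of the ten leading triplets in [4, Table A3] share one SNP and one gene. Dependence can change the histogram of null statistics substantially even when every marginal law is correct [6]. The usual remedy is to apply a worst-case procedure [1, 22] to the larger of the two p-values, which removes the benefit of adaptation.

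Ding and Zhu inspect their scatter plot and find that it has the pattern their model predicts [4, Figure A3]. This suggests a question. Can the observed statistics themselves certify that dependence has done no harm, or can dependent noise produce a convincing picture of mediators that do not exist?

We answer this question for z-scores with standard normal errors and random effects independent of those errors (Assumptions 1–2).

- **Identification.** If every link has a positive fraction of zero effects, dependent noise cannot turn the limiting histogram into a different normal location mixture (Theorem 1 and Corollary 1).
- **FDR control with oracle power.** CMDP controls the FDR in finite samples under any copula of the errors. For a fixed effect law with an exponential moment, it attains oracle power whenever the errors obey the law of large numbers of independent normals (Theorem 2). To our knowledge this is new even for a single link.
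- **Sparse alternatives.** Suppose a fraction $J^{-\vartheta}$ of triplets have both effects equal to $\sqrt{2r\log J}$ and the others have none. For procedures valid under any copula and all polynomially sparse i.i.d. effects, the boundary for full power is $r=\max\{\vartheta/2,(1-\sqrt{1-\vartheta})^2\}$ (Theorem 3).
- **Limits.** Theorem 2 has no analogue for two-sided p-values, or when the copula may depend on the effects (Theorem 4).

Appendix A discusses related work, Appendix B the assumptions, and Appendix C contains the proofs.

## 2 Methodology

### 2.1 Problem formulation

We allow $K$ links. Mediation is the case $K=2$, and ordinary multiple testing is the case $K=1$. We observe

$$Z_j=\mu_j+\xi_j\in\mathbb R^K,\qquad j=1,\dots,J.$$

Hypothesis $j$ is null if $\mu_j$ lies in $N=\{\mu:\mu_1\cdots\mu_K=0\}$.

**Assumption 1.** Every error $\xi_{jk}$ has the law $N(0,1)$.

**Assumption 2.** The array $(\mu_j)$ is independent of the array $(\xi_j)$. The $\mu_j$ have a common unknown law $G$. The indices can be split into $D$ classes, within each of which the $\mu_j$ are mutually independent. Only $D$ is known.

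For i.i.d. effects, $D=1$. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. We put $\phi_\tau=\phi(\cdot-\tau)$, write $\phi^K$ for the law $N(0,I_K)$, and identify densities with measures. The empirical laws of the $Z_j$ and of the $\xi_j$ are $\hat F$ and $\hat H$. If a procedure makes $R$ rejections, of which $V$ are false, then $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

Let $G|_N$ be the restriction of $G$ to $N$, and put

$$F=G*\phi^K,\qquad F_0=G|_N*\phi^K,\qquad F_1=F-F_0.$$

Under independent errors, the local FDR is $\ell=dF_0/dF$. At level $\alpha\in(0,1)$, the oracle's fraction of true discoveries is

$$\Pi^\star(G)=\sup\{F_1(S): F_0(S)\le\alpha F(S)\}.\tag{1}$$

This is the optimization problem of [4, Theorem 1], with regions of z-scores in place of regions of p-values. A sequence of procedures is *oracle-efficient* if

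$$(R-V)/J\ge \Pi^\star(G)-o_p(1)\quad\text{and}\quad \mathrm{FDP}\le\alpha+o_p(1).\tag{2}$$

### 2.2 Dependent noise cannot imitate signal

Let $w$ be the standard Cauchy density divided by $\phi$. Thus $w(x)$ is proportional to $e^{x^2/2}/(1+x^2)$, and $\int w\phi=1$. For laws $G$ and $H$ on $\mathbb R^K$, define

$$q_k(G)=G\{\mu_k=0\},\qquad e_k(H)=\int w(x_k)\,dH(x).$$

Assumption 1 gives $\mathbb E\,e_k(\hat H)=1$ under any dependence. For $A\subset\{1,\dots,K\}$, put $N_A=\bigcup_{k\in A}\{\mu_k=0\}$.

**Theorem 1.** *Let $G,G',H'$ be probability laws on $\mathbb R^K$ with $G'*H'=G*\phi^K$. Suppose that $q_k(G')>0$ and $e_k(H')<\infty$ for every $k\in A$, and that $\int e^{c|x|}dH'<\infty$ for some $c>0$. Then, under $H'$, the coordinates in $A$ are independent standard normals and are independent of the other coordinates. Moreover,*

$$G'|_{N_A}*H'=G|_{N_A}*\phi^K .$$

*If $A=\{1,\dots,K\}$, the exponential moment condition is automatic, $H'=\phi^K$ and $G'=G$.*

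The atom at zero forces the noise law to be as smooth as a normal law. The condition $e_k<\infty$ forces its tails to be nearly as light. Only the normal law has both properties.

A goodness-of-fit check therefore certifies the unobserved noise. Let $\|\cdot\|$ be the supremum distance between distribution functions, and put $\Delta_J=\inf_{G'}\|\hat F-G'*\phi^K\|$.

**Corollary 1.** *Let Assumptions 1–2 hold with $D=o(J)$ and a fixed $G$ such that every $q_k(G)>0$. For any $d_J\to0$ and $c>0$,*

$$\mathbb P\big(\Delta_J\le d_J,\ \|\hat H-\phi^K\|>c\big)\to0 .$$

### 2.3 The procedure

CMDP considers every pair of an effect law and a noise law that explains the data. It discounts explanations that need unusually heavy noise. Fix an integer $m\ge1$ and a constant $0<\kappa\le\alpha/(2K)$.

**Step 1.** Cut each axis at $\Phi^{-1}(i2^{-m})$, $1\le i<2^m$. This gives $M=2^{mK}$ cells. Let $\mathcal S$ be the family of unions of cells, and put

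$$\delta_J=\frac{\alpha}{2J},\qquad \epsilon_J=\left[\frac{D\{M\log4+\log(1/\delta_J)\}}{2J}\right]^{1/2}.$$

**Step 2.** Let $\mathcal C$ be the set of pairs $(G',H')$ of probability laws with every $e_k(H')<\infty$ and

$$\max_{S\in\mathcal S}|(G'*H')(S)-\hat F(S)|\le\epsilon_J .$$

It is nonempty, since $\hat F$ paired with zero noise belongs to it.

**Step 3.** Put $\mathrm{pen}(G',H')=\kappa\sum_k q_k(G')\{e_k(H')-1\}$. For $S\in\mathcal S$ with $\hat F(S)>0$, define

$$\overline{\mathrm{FDP}}(S)=\sup_{(G',H')\in\mathcal C}\left\{\frac{(G'|_N*H')(S)+\epsilon_J}{\hat F(S)}-\mathrm{pen}(G',H')\right\}.\tag{3}$$

**Step 4.** Among the regions with $\overline{\mathrm{FDP}}(S)\le\alpha-\delta_J$, let $\hat S$ maximize $\hat F(S)\{1-\overline{\mathrm{FDP}}(S)\}$. Reject the hypotheses with $Z_j\in\hat S$. If no region qualifies, reject nothing.

### 2.4 FDR control and power

**Theorem 2.** *Let Assumptions 1–2 hold.*

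*(i) For every $J$, every $G$ and every joint law of the errors, CMDP satisfies $\mathrm{FDR}\le\alpha$. For every $x>0$, it also satisfies*

$$\mathbb P(\mathrm{FDP}>\alpha+x)\le K\kappa/x+\delta_J .$$

*(ii) Fix $\kappa$, and fix $G$ with $\int e^{c|\mu|}dG<\infty$ for some $c>0$. Let $J\to\infty$ with $m\to\infty$ and $\epsilon_J\to0$. If $\hat H$ converges weakly to $\phi^K$ in probability, then CMDP is oracle-efficient.*

No rate is required for the convergence of $\hat H$. This convergence is needed only for power. Signals may be weak, so non-null p-values need not stay below $1/2$ as in [4, Assumption 2].

## 3 Sparse alternatives

In this section, we let the fraction of true mediators tend to zero. Take $K=2$, and fix $0<\gamma<\vartheta<1$ and $r>0$. Let $\mathcal P_\gamma$ be the class of models that satisfy Assumptions 1–2 with $D=1$ and $G\{\mu\ne0\}\le J^{-\gamma}$. We require FDR control over $\mathcal P_\gamma$. We evaluate the power $\mathbb E(R-V)/(J\pi)$ under independent errors and

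$$G=(1-\pi)\delta_{(0,0)}+\pi\delta_{(\tau,\tau)},\qquad \pi=J^{-\vartheta},\qquad \tau=\sqrt{2r\log J}.\tag{4}$$

The sparse version of CMDP uses a band that is accurate in the tails. Let $\mathcal B$ be the rectangles whose sides are left-closed, right-open intervals with endpoints in $\{i/J:|i|\le J^2\}\cup\{\pm\infty\}$. Put $\eta_J^2=J^{-1}\log(16J|\mathcal B|/\alpha)$. Let $\mathcal C'$ consist of the pairs with

$$G'\{\mu\ne0\}\le J^{-\gamma},\qquad \max_k e_k(H')\le\frac8\alpha,\qquad \max_{B\in\mathcal B}\Big|\sqrt{(G'*H')(B)}-\sqrt{\hat F(B)}\Big|\le\eta_J .$$

Define $\bar V(B)=\sup_{\mathcal C'}\{\sqrt{(G'|_N*H')(B)}+\eta_J\}^2$. Reject on a rectangle that maximizes $\hat F(B)-\bar V(B)$ subject to $\bar V(B)\le\alpha\hat F(B)/2$. Reject nothing if there is no such rectangle or if $\mathcal C'$ is empty. The procedure uses neither $\vartheta$ nor $r$.

**Theorem 3.** *Put*

$$r^\star(\vartheta)=\max\{\vartheta/2,\ (1-\sqrt{1-\vartheta})^2\}.$$

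*(i) Sparse CMDP has $\mathrm{FDR}\le\alpha$ throughout $\mathcal P_\gamma$ for every $J$. If $r>r^\star(\vartheta)$, its power in model (4) tends to one.*

*(ii) If $r<r^\star(\vartheta)$, every sequence of procedures with $\mathrm{FDR}\le\alpha$ throughout $\mathcal P_\gamma$ has power at most $\alpha+o(1)$ in model (4).*

The proof also shows that an oracle that knows model (4) has the boundary $\vartheta/2$. This equals $r^\star(\vartheta)$ exactly when $\vartheta\le8/9$. By comparison, the Benjamini–Yekutieli procedure applied to maximum p-values needs $r\ge\vartheta$.

The second term of $r^\star$ is the level at which the largest signal in one link exceeds the largest null [5]. Above that level, a vanishing fraction of the true mediators reach a part of the tail that no copula can explain. Their counts certify the remaining mediators.

## 4 Two limits

Two-sided p-values are functions of the $|Z_{jk}|$. For a procedure based on them, we define oracle efficiency by restricting (1) to regions determined by the absolute values. This is the benchmark of [4].

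**Theorem 4.** *Fix $\tau>0$ and take i.i.d. effects.*

*(i) Let $K=1$ and $G_\pi=\pi\delta_0+(1-\pi)\delta_\tau$. Suppose that a sequence of procedures uses only two-sided p-values. Suppose that, under independent errors, it is oracle-efficient at $G_\pi$ for all $\pi$ in an open subinterval of $(\alpha,1)$. Then $\liminf\mathrm{FDR}>\alpha$ in some model that satisfies Assumptions 1–2.*

*(ii) Let $K=2$. Let $G$ be supported on $\{0,\tau\}^2$, with four positive masses and $G(N)>\alpha$. Suppose that a sequence of procedures is oracle-efficient at $G$ under independent errors. Then $\liminf\mathrm{FDR}>\alpha$ in some model with i.i.d. triplets in which each $\xi_{jk}$ is $N(0,1)$ given the effects, but the copula of $\xi_j$ depends on $\mu_j$.*

Part (i) extends to any $K$ by adding links with a constant nonzero effect and independent errors.

## 5 Discussion

Under Assumptions 1–2, the signed z-scores contain enough information to check the law of large numbers on which adaptive mediation tests rely. Several questions remain open. The optimization in (3) is not convex, and we give no efficient algorithm for it. Theorem 2(ii) is proved by compactness and gives no rate, so very large $J$ may be needed in practice. Under strong dependence we prove validity but make no claim about power. Finally, the sparse procedure relies on a polynomial bound on the fraction of nonzero effects.

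# Appendix

## A Comparison with existing methods

**Mediation tests.** The asymptotic guarantees of JS-mixture [2], AMDP [4], MLFDR [18] and MOTCON [15] use independence or symmetry of the links, together with convergence of empirical distributions. The joint mirror procedure [3] has a finite-sample guarantee when the null triplets are independent. Factor adjustment [20] handles dependence through a latent factor model. Theorem 2(i) imposes none of these conditions on the errors. It does assume a normal location model, which the p-value methods do not.

**Testing under dependence.** The Benjamini–Yekutieli [1] and e-BH [22] procedures allow arbitrary dependence. The threshold of the former is $O(1/\log J)$, so it makes $o_p(J)$ discoveries when $G$ is fixed. Theorem 4(i) shows that no valid calibration of two-sided p-values is oracle-efficient in general. The methods of [7, 8] use knowledge of the joint law. Without such knowledge, Gaussian correlation alone can inflate the FDR of the Benjamini–Hochberg procedure [14] and of mirror thresholds [23].

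**Separating correlation from signal.** The closest earlier idea is due to Schwartzman [19] and to Sun and Stephens [21]. They observe that correlation distorts the shoulders of a histogram more than its tails, and argue that it can often be distinguished from signal. Sun and Stephens fit an effect law and a realized noise law jointly. Theorem 1 gives an exact identification result in this direction without joint normality, and Theorem 2 turns it into an error guarantee.

**Tools.** Lemma 1 below extends Hardy's uncertainty principle [9], and its last step is the classical Phragmén–Lindelöf argument for that principle. Its use of relatively dense sets is in the spirit of the Logvinenko–Sereda theorem; see [10]. Zheng and Zhou [24] apply Hardy's principle to a different rigidity question, for exchangeable sequences. Optimizing over all models in a confidence band is the F-localization method of Ignatiadis and Wager [11]. The statistic $e_k(\hat H)$ is an e-value in the sense of [22]. For the rare and weak calibration (4), see [5, 13].

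## B Discussions on the parameter choice and assumptions

### B.1 Parameter choice

If $D=o(\sqrt J)$, one may take the largest $m\ge1$ with $2^{mK}\le\sqrt J$, or $m=1$ if there is none. Every fixed $\kappa$ in the permitted range gives oracle efficiency. A smaller $\kappa$ improves the bound on FDP exceedance.

### B.2 Discussion on Assumptions 1–2

Assumption 1 is the usual normal idealization of regression z-scores. It permits latent factors, overlapping samples and non-Gaussian dependence, including dependence between the links of one triplet. It does not cover the error of the normal approximation at a finite sample size.

Assumption 2 is the four-group model with arbitrary laws for the nonzero effects. Suppose that effects are independent across loci, and that each locus contributes at most $D$ triplets. The required split then exists, whatever the dependence within a locus. By Theorem 4(ii), independence between the two arrays cannot simply be removed.

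## C Proofs

### C.1 Proof of Theorem 1

#### C.1.1 An extension of Hardy's principle

**Lemma 1.** *Let $B$ be entire, with $|B(x+iy)|\le C(1+y^2)e^{x^2/2}$. Let $g(t)=\int e^{it\mu}d\nu(\mu)$, where $\nu$ is a complex measure on $\mathbb R$ with total variation at most one and $\nu\{0\}\ne0$. If $|gB|\le1$ on $\mathbb R$, then $B$ is constant.*

*Proof of Lemma 1.* Put $a=|\nu\{0\}|$.

**Step 1: $B$ is bounded on a relatively dense set.** By dominated convergence,

$$\frac1{2\rho}\int_{x-\rho}^{x+\rho}g(t)\,dt=\int e^{ix\mu}\frac{\sin\rho\mu}{\rho\mu}\,d\nu(\mu)\longrightarrow\nu\{0\}$$

as $\rho\to\infty$, uniformly in real $x$. Hence, for some $L$, the average of $|g|$ over any such interval with $\rho\ge L$ is at least $3a/4$. Since $|g|\le1$, the closed set $E=\{t\in\mathbb R:|g(t)|\ge a/2\}$ satisfies

$$|E\cap[x-\rho,x+\rho]|\ge a\rho/2\qquad(x\in\mathbb R,\ \rho\ge L).$$

The function $v=\log^+(a|B|/2)$ is continuous and subharmonic, and it vanishes on $E$.

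**Step 2: growth is slower on the real line.** Let $m(x,\rho)$ be the maximum of $v$ on the disc $|t-x|\le\rho$. We claim that

$$m(x,\rho)\le\theta\, m(x,4\rho)\qquad(x\in\mathbb R,\ \rho\ge L),\qquad \theta=1-\tfrac{a}{10}\log\tfrac32 .\tag{A.1}$$

Rescale so that $x=0$ and $\rho=1$. Then $v$ vanishes on a compact set $E'\subset[-1,1]$ with $|E'|\ge a/2$. The potential

$$U(t)=\int_{E'}\log\frac3{|t-s|}\,ds$$

is continuous, and it is harmonic off $E'$. Everywhere, $U\le\int_{-1}^1\log(3/|s|)\,ds<5$. Also $U\le0$ on $|t|=4$, and $U\ge(a/2)\log(3/2)$ on $|t|\le1$. The inequality $v\le m(0,4)(1-U/5)$ thus holds on $|t|=4$ and on $E'$. The maximum principle extends it to the whole disc, which proves (A.1).

Put $\sigma=\log(1/\theta)/\log4>0$. Apply (A.1) $n$ times starting from radius $L$, where $4^n\le1+|x|<4^{n+1}$. For $p>0$ this gives

$$v(t)=O\{(1+|t|)^p\}\text{ on }\mathbb C\quad\Longrightarrow\quad v(x)=O\{(1+|x|)^{p-\sigma}\}\text{ on }\mathbb R.\tag{A.2}$$

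**Step 3: growth on the real line controls growth in the plane.** Suppose that $v(x)=O\{(1+|x|)^p\}$ on $\mathbb R$, where $0<p<2$. In the first quadrant, define

$$f(t)=B(t)(1+t)^{-2}\exp\{-C_1(e^{-i\pi/4}t)^p\}.$$

There $\mathrm{Re}(e^{-i\pi/4}t)^p\ge\cos(p\pi/4)|t|^p$. For large $C_1$ and $C_2$, we therefore have $|f|\le C_2$ on the positive real axis and $|f(x+iy)|\le C_2e^{x^2/2}$ in the quadrant.

For $\delta>0$, the function $f(t)e^{i\delta t^2}$ has modulus $|f|e^{-2\delta xy}$. It is bounded by $C_2$ on the positive real axis and on the ray $x=4\delta y$. These rays enclose an angle smaller than $\pi/2$, and the function has order at most two. By the Phragmén–Lindelöf theorem, it is bounded by $C_2$ between them. Letting $\delta\downarrow0$ gives $|f|\le C_2$ in the quadrant. The other quadrants follow by considering $B(-t)$ and $\overline{B(\pm\bar t)}$. Hence

$$v(x)=O\{(1+|x|)^p\}\text{ on }\mathbb R\quad\Longrightarrow\quad v(t)=O\{(1+|t|)^{p}\}\text{ on }\mathbb C.\tag{A.3}$$

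Start from $p=2$, and alternate (A.2) and (A.3). After finitely many rounds, $B$ is bounded on $\mathbb R$. The argument above then applies with $C_1=0$ and gives $|B(t)|=O(1+|t|^2)$. So $B$ is a polynomial that is bounded on $\mathbb R$, and it is constant. □

#### C.1.2 Proof of Theorem 1

A tilde denotes a characteristic function. Suppose that $1\in A$, and write frequencies as $(t,s)\in\mathbb R\times\mathbb R^{K-1}$. For fixed $s$, put $B(t)=e^{t^2/2}\tilde H'(t,s)$. Since $e_1(H')<\infty$, this function is entire, and

$$|B(x+iy)|\le e^{x^2/2}e_1(H')\sup_{\xi\in\mathbb R}\frac{e^{-y\xi-y^2/2}}{w(\xi)}\le Ce^{x^2/2}\sup_{\xi}(1+\xi^2)e^{-(\xi+y)^2/2}\le C'(1+y^2)e^{x^2/2}.$$

For real $t$, the convolution identity gives $|\tilde G'(t,s)B(t)|=|\tilde G(t,s)|e^{-|s|^2/2}\le1$. The function $\tilde G'(\cdot,s)$ is the transform of a complex measure with total variation at most one. Its atom at zero is

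$$\int_{\{\mu_1=0\}}e^{is\cdot(\mu_2,\dots,\mu_K)}\,dG'.$$

This is nonzero for $s$ near zero, because $q_1(G')>0$. For such $s$, Lemma 1 gives

$$\tilde H'(t,s)=e^{-t^2/2}\tilde H'(0,s)\qquad(t\in\mathbb R).$$

The exponential moment makes both sides real-analytic in $s$, so the identity holds for all $s$. The first coordinate is therefore standard normal and independent of the others. The same holds for each $k\in A$, so $H'=\phi^{A}\otimes H''$ for some law $H''$ on the remaining coordinates.

Cancel the nonvanishing characteristic function of $\phi^A$ to obtain

$$G'*(\delta_0\otimes H'')=G*(\delta_0\otimes\phi^{A^c}).$$

These convolutions leave the coordinates in $A$ unchanged, so they commute with restriction to $N_A$. Restrict both sides to $N_A$, and convolve with $\phi^A\otimes\delta_0$. This proves the stated identity. If $A=\{1,\dots,K\}$, the last display reads $G'=G$. □

#### C.1.3 Proof of Corollary 1

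Suppose that the probability is at least $2\eta>0$ along a subsequence. By Markov's inequality, $\max_ke_k(\hat H)\le K/\eta$ with probability at least $1-\eta$. Given the errors, the distribution function of $\hat F$ at a point has variance at most $D/J$. Its mean is the distribution function of $G*\hat H$ at that point.

We can therefore choose one realization for each large $J$ in the subsequence with the following properties. The event in the corollary occurs, $\max_ke_k(\hat H)\le K/\eta$, and the two distribution functions differ by $o(1)$ at every rational point.

These laws $\hat H$ are tight. Along a further subsequence, $\hat H\Rightarrow H$ with every $e_k(H)<\infty$, and $\hat F\Rightarrow G*H$. Since $\Delta_J\to0$, there are laws $G'_J$ with $G'_J*\phi^K\Rightarrow G*H$. They are tight, so $G*H=G'*\phi^K$ for some $G'$. Theorem 1, with the roles of $G$ and $G'$ exchanged, gives $H=\phi^K$. This limit has a continuous distribution function, so $\|\hat H-\phi^K\|\to0$, a contradiction. □

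### C.2 Proof of Theorem 2

#### C.2.1 Finite-sample control

We use the following inequality [12, Theorem 2.1]. If $Y_1,\dots,Y_J\in[0,1]$ can be split into $D$ classes of mutually independent variables, then

$$\mathbb P\Big\{\sum_j(Y_j-\mathbb EY_j)\ge J\epsilon\Big\}\le e^{-2J\epsilon^2/D}.$$

Classify each triplet by its cell and by whether it is null. Conditionally on the errors, apply the inequality to all $4^M$ sets of categories. This family is closed under complements. Hence there is an event $\mathcal E$ of probability at least $1-\delta_J$ on which, for every $S\in\mathcal S$,

$$|\hat F(S)-(G*\hat H)(S)|\le\epsilon_J,\qquad \frac1J\sum_j\mathbb I(\mu_j\in N,Z_j\in S)\le(G|_N*\hat H)(S)+\epsilon_J .$$

Put $Q=\mathrm{pen}(G,\hat H)$. On $\mathcal E$ we have $(G,\hat H)\in\mathcal C$, and therefore

$$\mathrm{FDP}(S)\le\overline{\mathrm{FDP}}(S)+Q\quad\text{whenever }\hat F(S)>0.\tag{A.4}$$

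Also $Q\ge-K\kappa\ge-(\alpha-\delta_J)$. Whether or not anything is rejected, it follows that

$$\mathrm{FDP}\le\alpha-\delta_J+Q+\mathbb I(\mathcal E^c).\tag{A.5}$$

Assumption 1 gives $\mathbb EQ=0$, so $\mathrm{FDR}\le\alpha$. The exceedance bound follows from $Q\le\kappa\sum_ke_k(\hat H)$ and Markov's inequality. This proves (i).

#### C.2.2 Convergence of the certificate

Call a nonempty region *dyadic* if it belongs to $\mathcal S$ for some $m$.

**Proposition 1.** *Let $G$ have an exponential moment, and let $m\to\infty$ and $\epsilon_J\to0$. Consider a deterministic sequence of data sets with $\hat F(S)\to F(S)$ for every dyadic $S$. Then, for every dyadic $S$,*

$$\limsup_J\overline{\mathrm{FDP}}(S)\le F_0(S)/F(S).$$

*Proof of Proposition 1.* Otherwise, along a subsequence, there are pairs $(G'_J,H'_J)\in\mathcal C$ for which the expression in (3) exceeds $F_0(S)/F(S)+c$, with $c>0$. Distribution functions converge on a dense set, so $G'_J*H'_J\Rightarrow F$.

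The first term in (3) is bounded, so the penalties are bounded above. Hence each product $q_k(G'_J)e_k(H'_J)$ is bounded. Pass to a subsequence on which each $q_k(G'_J)$ converges, and let $A$ be the set of $k$ with a positive limit.

For $k\in A$, the sequence $e_k(H'_J)$ is bounded. The $k$th marginals of $H'_J$ are then tight, and so are those of $G'_J$.

For $k\notin A$, subtract a median from the $k$th noise coordinate and add it to the $k$th effect coordinate. After this shift, $\mathbb P(|\mu_k|>x)\le2\mathbb P(|\mu_k+\xi_k|>x)$ under the product law. Both marginals are again tight. The shifts change neither $G'_J*H'_J$ nor $G'_J|_{N_A}*H'_J$.

Let $(G',H')$ be a subsequential weak limit of the shifted pairs. Then $G'*H'=F$. For $k\in A$, the portmanteau theorem gives $q_k(G')>0$ and $e_k(H')<\infty$. Since $F$ has an exponential moment, Fubini's theorem shows that $H'$ has one too. Theorem 1 applies, with two consequences for the original pairs.

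First, $\liminf e_k(H'_J)\ge e_k(H')=1$ for $k\in A$. For $k\notin A$, the $k$th term of the penalty is at least $-\kappa q_k(G'_J)$, which tends to zero. Hence $\liminf\mathrm{pen}(G'_J,H'_J)\ge0$.

Second, $G'_J(N\setminus N_A)\to0$, and the set $\{(\mu,\xi):\mu\in N_A,\ \mu+\xi\in\bar S\}$ is closed. Therefore

$$\limsup\,(G'_J|_N*H'_J)(S)\le(G'|_{N_A}*H')(\bar S)\le F_0(\bar S)=F_0(S).$$

Together these contradict the choice of the pairs. □

#### C.2.3 Oracle efficiency

Truncate $w$ at a large level. The integral of the truncated part against $\hat H$ converges in probability. The integral of the remainder has uniformly small expectation, by Assumption 1. Thus $e_k(\hat H)\to1$ and $Q\to0$ in probability. By (A.5), $\mathrm{FDP}\le\alpha+o_p(1)$.

Since $\mathbb P(\mathcal E)\to1$, we also have $\hat F(S)\to F(S)$ in probability for every dyadic $S$. Proposition 1, applied along almost surely convergent subsequences, gives

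$$\overline{\mathrm{FDP}}(S)\le F_0(S)/F(S)+o_p(1).\tag{A.6}$$

We may assume that $\Pi^\star(G)>0$. The function $\ell$ is real-analytic. It is not identically $\alpha$, since that would imply $G|_N=\alpha G$. Hence $\{\ell=\alpha\}$ has measure zero.

Fix $0<c<\Pi^\star(G)$, and take a region $S$ that is feasible in (1) with $F_1(S)>\Pi^\star(G)-c$. If $F_0(S)=\alpha F(S)$, then $\ell>\alpha$ on a part of $S$ of positive measure. Removing a small piece of that part makes the constraint strict. By approximation in $F$-measure, we may thus take $S$ dyadic, with $F_0(S)<\alpha F(S)$ and $F_1(S)>\Pi^\star(G)-c$.

By (A.6), this region qualifies in Step 4 with probability tending to one. Then (A.4) and the choice of $\hat S$ give

$$\frac{R-V}J\ge\hat F(\hat S)\{1-\overline{\mathrm{FDP}}(\hat S)\}-|Q|\ge\hat F(S)\{1-\overline{\mathrm{FDP}}(S)\}-|Q|\ge F_1(S)-o_p(1).$$

Since $c$ is arbitrary, this proves (ii). □

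### C.3 Proof of Theorem 3

Let $F$ be the law of $Z_j$ in model (4). Put

$$T=\sqrt{2\log J},\qquad a=\sqrt r,\qquad u=\frac{\vartheta+r}{2a}.$$

Then $\tau=aT$, and $\bar\Phi(zT)=J^{-z^2+o(1)}$ uniformly for bounded $z\ge0$. We repeatedly use the identity

$$-\vartheta-(z-a)^2=-z^2+2a(z-u).\tag{A.7}$$

If $r\le\vartheta$, then $u\ge a$, and $u<1$ holds exactly when $r>(1-\sqrt{1-\vartheta})^2$. The letter $c$ denotes positive constants that may change from line to line.

#### C.3.1 The tail certificate

**Lemma 2.** *Let $r>r^\star(\vartheta)$. There is a constant $a_0\in(0,a)$ such that $S_0=[a_0T,\infty)^2$ satisfies $F(S_0)=(1+o(1))\pi$ and has the following property. Let $(G',H')$, depending on $J$, satisfy $G'\{\mu\ne0\}\le J^{-\gamma}$ and $\max_ke_k(H')\le8/\alpha$. Suppose that $F'=G'*H'$ satisfies*

$$\sup_{\text{rectangles }B}\big|\sqrt{F'(B)}-\sqrt{F(B)}\big|\le J^{-1/2+o(1)}.\tag{A.8}$$

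*Then $(G'|_N*H')(S_0)=o(\pi)$.*

*Proof of Lemma 2.* Under $P'$, let $(\mu,\xi)\sim G'\otimes H'$ and $Z=\mu+\xi$. Subscripts now denote coordinates. Markov's inequality gives

$$P'(|\xi_k|\ge yT)\le J^{-y^2+o(1)}\tag{A.9}$$

uniformly for bounded $y\ge0$. By (A.8), every rectangle satisfies $F'(B)\le2F(B)+J^{-1+o(1)}$. If $F(B)\ge J^{-1+c_0}$ for a fixed $c_0>0$, then $F'(B)=F(B)\{1+O(J^{-c})\}$.

If $r>\vartheta$, take $\sqrt\vartheta<a_0<a$. A null point in $S_0$ has some $\xi_k\ge a_0T$, so (A.9) proves the lemma.

Assume from now on that $r\le\vartheta$, so that $a\le u<1$. Since $2r>\vartheta$, we can choose $0<b<a/2$ with $2(a-2b)^2>\vartheta$. Put $a_0=a-2b$. Then $F(S_0)=(1+o(1))\pi$.

**Step 1: the noise has normal tails below $uT$.** We show that, for every $0<v<u$,

$$P'(\xi_1\ge x)=\bar\Phi(x)\{1+O(J^{-c})\}\quad\text{uniformly for }x\le vT.\tag{A.10}$$

The ratio $\pi\bar\Phi(x-\tau)/\bar\Phi(x)$ increases with $x$. At $x=vT$ it is $O(J^{-c})$: use (A.7) if $v\ge a$, and $v^2<\vartheta$ otherwise. Hence (A.10) holds with $Z_1$ in place of $\xi_1$, for every $v<u$. Now

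$$P'(Z_1\ge x)=G'\{0\}P'(\xi_1\ge x)+E(x),\qquad E(x)=P'(\mu\ne0,\ Z_1\ge x).$$

It suffices to show that $E(x)=O(J^{-c})\bar\Phi(x)$.

Fix $0<\delta<\min(\gamma/8,\,u-v)$. For $x\le3\delta T$, the claim follows from $E(x)\le J^{-\gamma}$. Let $x=zT$ with $3\delta\le z\le v$, and suppose that (A.10) is known for arguments up to $x-\delta T/2$. By (A.9), the part of $E(x)$ with $\xi_1\ge(z-2\delta)T$ is at most $J^{-z^2-\gamma+4\delta+o(1)}$.

Cover the remaining values of $\xi_1$ by the slices $[i,i+1)$, where $i$ is an integer with $0\le i\le(z-2\delta)T$. Extend the first slice to $-\infty$. On slice $i$, the event $Z_1\ge x$ requires $\mu_1\ge x-i-1$. By independence,

$$P'(\mu_1\ge x-i-1)\,P'(\xi_1\ge i+1+\delta T)\le P'(Z_1\ge x+\delta T)=J^{-(z+\delta)^2+o(1)}.$$

The induction hypothesis applies to the second factor. With $y=i/T$, the slice has probability at most $J^{-y^2+o(1)}$. Its contribution to $E(x)$ is therefore at most

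$$J^{-(z+\delta)^2+(y+\delta)^2-y^2+o(1)}=J^{-z^2-2\delta(z-y)+o(1)}\le J^{-z^2-4\delta^2+o(1)}.$$

There are $O(T)$ slices. Each round extends the range of (A.10) by $\delta T/2$, so finitely many rounds prove it.

**Step 2: the tail just above $uT$ comes from true mediators.** Now fix

$$0<\delta<\min\{\gamma/8,\ (a-b)/4,\ (1-u)/2\}.$$

Put $z_-=(u+\delta)T$, $z_0=(u+2\delta)T$ and $z_+=z_0+1$. Write $p(z)=\pi\bar\Phi(z-\tau)$. By (A.7), $p(z_0)=J^{-(u+2\delta)^2+4a\delta+o(1)}$, and

$$P'(Z_1\ge z)=p(z)\{1+O(J^{-c})\},\qquad z\in\{z_-,z_0,z_+\}.\tag{A.11}$$

Call a quantity *negligible* if it is $O(J^{-c})p(z_0)$. Let $W=[(a-b)T,\infty)^2$. We show that $P'(Z_1\ge z_0,\ \mu\notin W)$ is negligible.

**Case 1** $\mu=0$. By (A.9), the probability is at most $J^{-(u+2\delta)^2+o(1)}$, which is negligible.

**Case 2** $\mu\ne0$ and $\mu_1\le4\delta T$. The probability is at most $J^{-\gamma-(u-2\delta)^2+o(1)}$. This is negligible because $8u\delta<\gamma$.

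**Case 3** $4\delta T<\mu_1<(a-b)T$. Here (A.10) applies at $z_--\mu_1$ and at $z_0-\mu_1$. The ratio $\bar\Phi(z_0-\mu_1)/\bar\Phi(z_--\mu_1)$ increases with $\mu_1$, by log-concavity. By (A.11), the probability is at most

$$(1+o(1))\,p(z_-)\,\frac{\bar\Phi(z_0-(a-b)T)}{\bar\Phi(z_--(a-b)T)}=J^{-2b\delta+o(1)}p(z_0).$$

**Case 4** $\mu_1\ge(a-b)T$ and $\mu_2<(a-b)T$. Then $Z_2<(a-b/2)T$ or $\xi_2\ge bT/2$. The probability of $\{Z_1\ge z_0,\ Z_2<(a-b/2)T\}$ is negligible by (A.8). For the second possibility, use $H'\le F'/G'\{0\}$. Uniformly for $x\le(u-\delta)T$ and large $J$,

$$P'(\xi_1\ge x,\ \xi_2\ge bT/2)\le3\bar\Phi(x)\bar\Phi(bT/2)+3\pi\bar\Phi(x-\tau)+J^{-1+o(1)}.$$

By Step 1, the right side is $O(J^{-c})P'(\xi_1\ge x)$. Set $x=z_0-\mu_1$ and integrate over $\mu$. The result is $O(J^{-c})P'(Z_1\ge z_0)$, which is negligible.

**Step 3: two tail probabilities bound the number of mediators.** Step 2, (A.10) and (A.11) give

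$$\int_W\bar\Phi(z_0-\mu_1)\,dG'\ge p(z_0)\{1-O(J^{-c})\},\qquad \int_W\bar\Phi(z_+-\mu_1)\,dG'\le p(z_+)\{1+O(J^{-c})\}.$$

Put $x_0=z_0-\tau$, which is of order $T$, and $\lambda=\phi(x_0)/\phi(x_0+1)$. Define

$$\psi(s)=\bar\Phi(z_0-s)-\lambda\bar\Phi(z_+-s).$$

The derivative of $\psi$ changes sign only at $s=\tau$, from positive to negative. Hence $\psi\le\psi(\tau)$. The expansion of Mills' ratio gives $\psi(\tau)\sim\bar\Phi(x_0)/x_0$. In particular, $\lambda p(z_+)\le p(z_0)$. Therefore

$$G'(W)\psi(\tau)\ge\int_W\psi(\mu_1)\,dG'\ge\pi\psi(\tau)-O(J^{-c})\,\pi\bar\Phi(x_0),$$

and $G'(W)\ge(1-o(1))\pi$.

Effects in $W$ are non-null. By (A.9), they lead to $Z\in S_0$ with probability $1-o(1)$. Since $F'(S_0)=(1+o(1))\pi$, the null part of $F'(S_0)$ is $o(\pi)$. □

#### C.3.2 Proof of part (i)

For a sum $X$ of independent Bernoulli variables, the Chernoff bound gives $\mathbb P(|\sqrt X-\sqrt{\mathbb EX}|\ge t)\le2e^{-t^2}$. Conditionally on the errors, apply it with $t=\sqrt J\eta_J$ to the total count and the null count of each $B\in\mathcal B$. All these bounds hold except with probability $\alpha/(4J)$. By Markov's inequality, $\max_ke_k(\hat H)\le8/\alpha$ except with probability $\alpha/4$.

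When both events occur, $(G,\hat H)\in\mathcal C'$, and every $B\in\mathcal B$ contains at most $J\bar V(B)$ nulls. Then $\mathrm{FDP}\le\alpha/2$. Hence $\mathrm{FDR}\le\alpha$.

In model (4), $e_k(\hat H)\to1$ by the law of large numbers, so both events have probability tending to one. The unconditional Chernoff bound also gives $\max_{\mathcal B}|\sqrt{\hat F}-\sqrt F|\le\eta_J$ with probability tending to one. Any rectangle lies between two members of $\mathcal B$ whose $F$-measures differ by $O(1/J)$. So all pairs in $\mathcal C'$ satisfy (A.8).

Round the corner of $S_0$ upward to the grid, and call the result $B_0$. Lemma 2 holds for every sequence of pairs, and $\eta_J^2=o(\pi)$. Thus $\bar V(B_0)=o(\pi)$ and $\hat F(B_0)=(1+o(1))\pi$. The rectangle $B_0$ qualifies, and the selected rectangle contains at least

$$J\{\hat F(B_0)-\bar V(B_0)\}=(1-o(1))J\pi$$

true mediators. □

#### C.3.3 Proof of part (ii)

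Let $J_1$ be the number of true mediators in model (4). Then $J_1/(J\pi)\to1$ in $L^1$.

**Case 1** $r<\vartheta/2$. Put $c=(\vartheta-2r)/2$. At a true mediator, the likelihood ratio $\Lambda(z)=e^{\tau(z_1+z_2)-\tau^2}$ equals $J^{2r+o_p(1)}$. The expected number of true mediators outside $\{\pi\Lambda\le J^{-c}\}$ is thus $o(J\pi)$. Inside this set, the posterior probability of being non-null is at most $2J^{-c}$.

The event $\{R\le J^{1+c/2}\pi\}$ therefore contributes $o(1)$ to the power. On its complement, $\mathrm{FDP}\ge1-J_1/R=1-o_p(1)$. The complement thus has probability at most $\alpha+o(1)$, and the power is at most $\alpha+o(1)$.

**Case 2** $\vartheta/2\le r<(1-\sqrt{1-\vartheta})^2$. Here $\vartheta>8/9$ and $u>1$. Let $z^\star=uT-o(1)$ solve $\pi\phi_\tau(z^\star)=\phi(z^\star)/2$. Put $g=\phi_\tau\mathbb I(\cdot\le z^\star)$ and $h=g-(\int g)\phi$. Define

$$H'=\phi\otimes\phi+\pi\,h\otimes h,\qquad G'=(1-2\pi)\delta_{(0,0)}+\pi\delta_{(\tau,0)}+\pi\delta_{(0,\tau)}.$$

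We have $h\otimes h\ge-g\otimes\phi-\phi\otimes g$ and $\pi g\le\phi/2$, so $H'\ge0$. Since $\int h=0$, both marginals of $H'$ are standard normal. Draw i.i.d. effects from $G'$ and, independently, i.i.d. error pairs from $H'$. For large $J$ this model belongs to $\mathcal P_\gamma$. All its hypotheses are null, so $\mathbb P(R>0)\le\alpha$ in this model.

Expand $G'*H'$ in powers of $\pi$. If $h$ were $\phi_\tau-\phi$, the terms of order zero and one would sum exactly to $F$. Since $\|h-(\phi_\tau-\phi)\|_1\le2\bar\Phi(z^\star-\tau)$, equation (A.7) gives

$$J\|G'*H'-F\|_1=O\{J\pi^2+J\pi\bar\Phi(z^\star-\tau)\}=O(J^{1-2\vartheta})+J^{1-u^2+o(1)}\to0 .$$

The total variation distance between the laws of the two full data sets tends to zero. Hence $\mathbb P(R>0)\le\alpha+o(1)$ in model (4), and the power obeys the same bound. □

### C.4 Proof of Theorem 4

We first show that oracle efficiency determines almost all rejections. Here $\ell_j$ is the local FDR given the available statistic, which is $|Z_j|$ in (i) and $Z_j$ in (ii). In both settings $\ell_j$ has a continuous law. The oracle region is $S^\star=\{\ell\le\zeta\}$, where $\zeta\in(\alpha,1)$ and $F_0(S^\star)=\alpha F(S^\star)$.

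**Lemma 3.** *In these settings, under independent errors, the rejection set $\mathcal R$ of an oracle-efficient procedure differs from $\mathcal R^\star=\{j:\ell_j\le\zeta\}$ in $o_p(J)$ elements.*

*Proof of Lemma 3.* Given the statistics and any external randomness, the null indicators are independent with means $\ell_j$. Thus $V=\sum_{\mathcal R}\ell_j+o_p(J)$. Use the identity

$$\zeta-\ell=c_1(1-\ell)-c_2(\ell-\alpha),\qquad c_1=\frac{\zeta-\alpha}{1-\alpha},\quad c_2=\frac{1-\zeta}{1-\alpha}.$$

By (2), $J^{-1}\sum_{\mathcal R}(\zeta-\ell_j)\ge c_1\Pi^\star-o_p(1)$. The same sum over $\mathcal R^\star$ tends to $c_1\Pi^\star$. Subtracting gives $\sum_{\mathcal R\triangle\mathcal R^\star}|\zeta-\ell_j|=o_p(J)$. The claim follows because $\ell_j$ has no atom at $\zeta$. □

#### C.4.1 Proof of part (i)

Choose $\pi_0\ne1/2$ in the given interval, and put $\pi_1=1-\pi_0$ and $G=G_{\pi_0}$. The oracle region for $G_\pi$ is $\{|z|\ge t(\pi)\}$, where $t(\pi)$ solves

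$$\frac{\bar\Phi(t-\tau)+\bar\Phi(t+\tau)}{2\bar\Phi(t)}=\frac{\pi(1-\alpha)}{\alpha(1-\pi)}.$$

The left side is the null mean of $e^{-\tau^2/2}\cosh(\tau Z)$ given $|Z|\ge t$. It has a positive derivative, so $t'(\pi)>0$. Write $t_0=t(\pi_0)$.

For $z>0$, let $f^\circ(z)=f(z)+f(-z)$. We construct two perturbations of the noise density.

The first imitates a change in the null proportion. Let $d=(\phi-\phi_\tau)^\circ$, so that $|d(z)|\le C\phi(z-\tau)$. Set $h_1=0$ on $(-\infty,-\tau)$, and define

$$h_1(z)=\sum_{n\ge0}(-\pi_0)^n\pi_1^{-n-1}d(z+(n+1)\tau)\qquad(z>0).$$

For $0<z<\tau$, put $b(z)=d(z)-\pi_0h_1(z)$ and

$$h_1(z-\tau)=\frac{\pi_1b(z)-\pi_0b(\tau-z)}{\pi_1^2-\pi_0^2}.$$

Gaussian decay gives $|h_1|\le C'\phi$. Substitution, separately for $z>\tau$ and $0<z<\tau$, shows that

$$(G*h_1)^\circ(z)=\pi_0\{h_1(z)+h_1(-z)\}+\pi_1h_1(z-\tau)=d(z).$$

In particular, $\int h_1=0$.

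The second perturbation is invisible to the p-values. Let $k$ be smooth and odd, and supported in small neighborhoods of $\pm(\tau+t_0)$. Choose it so that $\int_0^{\tau+t_0}k=0$ and $k(\tau+t_0)=-1$. Put $h_2(z)=\pi_0k(z)+\pi_1k(z+\tau)$. Then $\int h_2=0$, and $G*h_2$ is odd. Define

$$\rho_i(t)=\frac1{2\bar\Phi(t)}\int_{|z|\ge t}h_i(z)\,dz.$$

Since $\int_{|z|\ge t}h_2=-\pi_1\int_{\tau-t}^{\tau+t}k$, we have $\rho_2(t_0)=0$ and $\rho_2'(t_0)>0$.

Fix $\delta>0$ with $\delta|h_2|\le\phi/2$. For small $\epsilon>0$, the functions $H_\pm=\phi\pm(\epsilon h_1+\delta h_2)$ are densities. Toss one fair coin, and draw all errors i.i.d. from $H_+$ or $H_-$ according to its outcome. Draw the effects independently from $G$. Assumptions 1–2 hold.

Given the coin, the p-values have exactly the joint law that they have under $G_{\pi_0\pm\epsilon}$ with independent normal errors. By Lemma 3, the procedure rejects $\{|Z_j|\ge t_\pm\}$ up to $o_p(J)$ elements, where $t_\pm=t(\pi_0\pm\epsilon)$. Therefore

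$$\lim_J\mathrm{FDR}=\frac\alpha2\sum_\pm\frac{\pi_0}{\pi_0\pm\epsilon}\{1\pm\epsilon\rho_1(t_\pm)\pm\delta\rho_2(t_\pm)\}=\alpha\{1+\delta\rho_2'(t_0)t'(\pi_0)\epsilon+o(\epsilon)\}.$$

This exceeds $\alpha$ for small $\epsilon$. □

#### C.4.2 Proof of part (ii)

Here $\ell$ is continuous and strictly decreasing in each coordinate. Take $z^\star$ with $\ell(z^\star)=\zeta$. For small $s>0$, consider the four points $z^\star+\{s,-1\}^2$. The point $z^\star+(s,s)$ is interior to $S^\star$, and the other three lie outside $S^\star$.

Let $I_k$ and $I_k'$ be short intervals of equal length centered at $z_k^\star+s$ and $z_k^\star-1$. The function

$$\chi(z)=\prod_{k=1}^2\{\mathbb I(z_k\in I_k)-\mathbb I(z_k\in I_k')\}$$

has zero marginals, and $\int_{S^\star}\chi>0$.

For small $\delta>0$, add $\delta\chi/G\{(0,0)\}$ to the conditional density of $Z_j$ given $\mu_j=(0,0)$. Subtract $\delta\chi/G\{(\tau,\tau)\}$ from the conditional density given $\mu_j=(\tau,\tau)$. Each error remains standard normal given the effects, and the law of the data is unchanged. By Lemma 3,

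$$\mathrm{FDP}\longrightarrow\alpha+\frac{\delta}{F(S^\star)}\int_{S^\star}\chi>\alpha$$

in probability. □
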